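\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\FH}{\mathrm{F}_{\mathrm{H}}}
\newcommand{\FM}{\mathrm{F}_{\mathrm{M}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\begin{document}

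\title{A Sample Complexity Gap between the Uhlmann Fidelity and\\ All Other Monotone Homogeneous Fidelities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2026) showed that $O(r^2/\eps^2)$ samples suffice, in every dimension, to estimate the Uhlmann fidelity to a known reference of rank $r$ with additive error $\eps$. We prove that this guarantee extends to no other fidelity that is monotone under channels, is homogeneous, and equals the Bhattacharyya coefficient on commuting states. For small $\eps$ and dimension at least $r/\eps^2$, every such fidelity requires
\[
\Omega\left(\frac{r^2}{\eps^4\log^4(r/\eps)}\right)
\]
samples, with constants that depend only on the fidelity. The bound is \textit{optimal up to a constant factor}: we give a matching estimator for the Holevo fidelity $\tr(\sqrt{\rho}\sqrt{\sigma})$. For pure references in unrestricted dimension, the exponents of $1/\eps$ that occur in this class of fidelities are exactly $\{2\}\cup[4,\infty]$, and only the Uhlmann fidelity has exponent $2$.
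\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The Bhattacharyya coefficient $\sum_i\sqrt{p_iq_i}$ has many quantum extensions. The best known are the fidelities of Uhlmann \cite{Uhl76}, Holevo \cite{Hol72}, and Matsumoto \cite{Mat10,CS20}:
\[
\F(\rho,\sigma)=\|\sqrt{\rho}\sqrt{\sigma}\|_1,\qquad
\FH(\rho,\sigma)=\tr(\sqrt{\rho}\sqrt{\sigma}),\qquad
\FM(\rho,\sigma)=\tr(\rho\,\#\,\sigma),
\]
where $\#$ is the matrix geometric mean. The first two are the cases $z=1/2$ and $z=1$ of the family
\[
\F_z(\rho,\sigma)=\tr\left[\left(\sigma^{\frac{1}{4z}}\rho^{\frac{1}{2z}}\sigma^{\frac{1}{4z}}\right)^z\right],\qquad z\geq\frac12,
\]
which comes from the $\alpha$-$z$ R\'enyi divergences \cite{AD15}. Earlier work gives the following sample complexities for additive error $\eps$.

\begin{itemize}
\item For the Uhlmann fidelity, Wang \cite{Wan26a} proved the bound $O(r^2/\eps^2)$ when $\sigma$ is known and has rank $r$, with $\rho$ arbitrary. Wang \cite{Wan26b} and Lee and Jo \cite{LJ26} then showed that it is optimal up to logarithmic factors. Lee and Jo also obtained the same upper bound when the rank promise is on $\rho$ instead. If one state is pure, the complexity is $\Theta(1/\eps^2)$ even when both are unknown \cite{FW25,LW26}, as it is for the trace distance \cite{LWY26}.

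\item For the Holevo fidelity, or equivalently the squared Hellinger distance, Lowe and Tan \cite{LT26} proved the bound $O(r^2/\eps^2)$ when \textit{both} states have rank at most $r$, improving on \cite{BGW25}. A lower bound of $\widetilde{\Omega}(r^2/\eps^2)$ is given in \cite{Wan26b}.
\end{itemize}

Thus the rate in \cite{Wan26a} leaves little room for improvement, and we ask whether its scope can be widened. The algorithm there discards the part of $\rho$ outside the support of $\sigma$ and learns the rest. It relies on homogeneity, which all the fidelities above share. It also relies on the locality identity $\F(\rho,\sigma)=\F(\Pi\rho\Pi,\sigma)$, where $\Pi$ projects onto the support of $\sigma$, and this identity fails for the others. We show that no different algorithm can make up for its failure.

\subsection{Main results}

We treat all fidelities at once through three axioms.

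\begin{definition}[Fidelity measure]\label{def:measure}
A fidelity measure is a real-valued function $\G$, defined on pairs of states on a common finite-dimensional space, with the following properties.
\begin{itemize}
\item[\textup{(A1)}] Monotonicity: $\G(\mathcal{E}(\rho),\mathcal{E}(\sigma))\geq\G(\rho,\sigma)$ for every quantum channel $\mathcal{E}$.
\item[\textup{(A2)}] Classical agreement: $\G(\rho,\sigma)=\F(\rho,\sigma)$ whenever $\rho$ and $\sigma$ commute.
\item[\textup{(A3)}] Homogeneity: $\G(p\rho\oplus(1-p),\sigma\oplus0)=\sqrt{p}\,\G(\rho,\sigma)$ for every $p\in[0,1]$.
\end{itemize}
\end{definition}

No continuity or symmetry is assumed. The class contains $\FM$ \cite{Mat10} and every $\F_z$ with $z\geq1/2$ (see \cite{AD15,Zha20} for (A1)). It is closed under maxima, minima, and convex combinations. Given (A1) and (A2), multiplicativity under tensor products implies (A3), because channels convert the pair in (A3) to and from $(\rho\otimes\diag(p,1-p),\sigma\otimes\diag(1,0))$.

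\begin{problem}[Estimating a fidelity measure to a reference]\label{prob:main}
The input is a classical description of a rank-$r$ state $\sigma$ on $\C^d$ and samples of an arbitrary state $\rho$ on $\C^d$. Using any joint measurement, output a number within $\eps$ of $\G(\rho,\sigma)$ with probability at least $2/3$.
\end{problem}

Let $\mathsf{S}_{\G}(r,\eps)$ be the sample complexity of Problem~\ref{prob:main} in the worst case over $d$ and $\sigma$. In this notation, \cite{Wan26a} shows $\mathsf{S}_{\F}(r,\eps)=O(r^2/\eps^2)$.

\begin{theorem}[Lower bound for all other fidelity measures, Corollary~\ref{cor:lower} restated]\label{thm:main-lower}
For every fidelity measure $\G\neq\F$ there is $\eps_{\G}>0$ such that, for all $r\geq1$ and $0<\eps\leq\eps_{\G}$,
\[
\mathsf{S}_{\G}(r,\eps)=\Omega_{\G}\left(\frac{r^2}{\eps^4\log^4(r/\eps)}\right).
\]
The bound holds in every dimension $d\geq r/\eps^2$, with $\sigma$ maximally mixed on its support.
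\end{theorem}

Here $\G\neq\F$ only means that the two functions differ on at least one pair of states. The next result shows that Theorem~\ref{thm:main-lower} is sharp, including the power of the logarithm.

\begin{theorem}[Optimal estimation of the Holevo fidelity, Corollary~\ref{cor:upper} restated]\label{thm:main-upper}
For all $r\geq1$ and $0<\eps\leq1/2$,
\[
\mathsf{S}_{\FH}(r,\eps)=O\left(\frac{r^2}{\eps^4\log^4(r/\eps)}\right).
\]
\end{theorem}

For small $\eps$, the Holevo fidelity is therefore the cheapest fidelity measure after Uhlmann's, up to constant factors. The two theorems raise its lower bound from $\widetilde{\Omega}(r^2/\eps^2)$ \cite{Wan26b} to the correct order. They also show that the Hellinger bound of \cite{LT26} needs the rank promise on both states, even if the low-rank state is pure and known.

\paragraph{Extensions.}
For a pure reference, we determine every possible dependence on $\eps$ at the level of exponents. Define
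\[
\mathsf{e}(\G)=\liminf_{\eps\to0}\frac{\log\mathsf{S}_{\G}(1,\eps)}{\log(1/\eps)}.
\]

\begin{theorem}[All exponents for a pure reference]\label{thm:exponents}
For each fixed $z>1/2$, as $\eps\to0$,
\[
\mathsf{S}_{\F_z}(1,\eps)=\Theta_z\left(\frac{1}{\eps^{4\max\{1,z\}}\log^4(1/\eps)}\right).
\]
As $\G$ ranges over the fidelity measures, $\mathsf{e}(\G)$ takes exactly the values in $\{2\}\cup[4,\infty]$. Moreover, $\mathsf{e}(\G)=2$ if and only if $\G=\F$.
\end{theorem}

We also give bounds in smaller dimensions, listed in Table~\ref{tab:results}. Finally, Proposition~\ref{prop:homogeneity} shows that Theorem~\ref{thm:main-lower} becomes false if (A3) is dropped.

\begin{table}[!htp]
\centering
\small
\caption{Sample complexity for a known reference of rank $r$ and small $\eps$.}
\label{tab:results}
\begin{tabular}{cccc}
\toprule
Fidelity & Sample Complexity & Constraints & Reference\\
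\midrule
$\F$ & $\widetilde{\Theta}(r^2/\eps^2)$ & None & \cite{Wan26a,Wan26b,LJ26}\\
$\FH$ & $\widetilde{\Theta}(r^2/\eps^2)$ & $\operatorname{rank}\rho\leq r$ & \cite{LT26,Wan26b}\\
\midrule
Every $\G\neq\F$ & $\Omega_{\G}(r^2/(\eps^4\log^4(r/\eps)))$ & $d\geq r/\eps^2$ & Theorem~\ref{thm:main-lower}\\
$\FH$ & $O(r^2/(\eps^4\log^4(r/\eps)))$ & None & Theorem~\ref{thm:main-upper}\\
\midrule
Every $\G\neq\F$ & $\Omega_{\G}(dr/(\eps^2\log^4d))$ & $C_{\G}r\leq d\leq r/\eps^2$ & Corollary~\ref{cor:lower}\\
$\FH$ & $O(dr/(\eps^2\log^2d))$ & $d\geq2$ & Corollary~\ref{cor:upper}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Applications to tolerant certification}

For the Uhlmann fidelity, $O(r^2/(\eps_2-\eps_1)^2)$ samples distinguish fidelity at least $1-\eps_1$ from fidelity at most $1-\eps_2$, whatever the thresholds \cite{Wan26a}. This uniform guarantee also fails for every other fidelity measure. The following is Theorem~\ref{thm:gap} with $d\geq r/t^2$. Note that its thresholds lie in the low-fidelity regime.

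\begin{corollary}
For every fidelity measure $\G\neq\F$ there is $\kappa\in(0,1)$ with the following property. Let $t>0$ be small enough, and set $\eps_1=1-t$ and $\eps_2=1-\kappa t$. In unrestricted dimension, tolerant certification of rank-$r$ references with respect to $\G$ requires $\widetilde{\Omega}_{\G}(r^2/(\eps_2-\eps_1)^4)$ samples.
\end{corollary}

\subsection{Implications to query complexity}

Suppose that we can query a unitary that prepares a purification of $\rho$, along with its inverse and their controlled versions. Then the Uhlmann fidelity to a pure state costs $\Theta(1/\eps)$ queries \cite{FW25}. Every other fidelity measure costs nearly quadratically more.

\begin{corollary}
Let $\G\neq\F$ be a fidelity measure, $0<\eps\leq\eps_{\G}$, and $d\geq r/\eps^2$. The query version of Problem~\ref{prob:main} requires $\Omega_{\G}(r/(\eps^2\log^2(r/\eps)))$ queries.
\end{corollary}

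\begin{proof}
Take a median of constantly many runs to raise the success probability to $0.9$. Sample-to-query lifting \cite{WZ25}, in the form of \cite[Theorem 1.5]{TWZ25}, turns a $q$-query algorithm that works for every preparation unitary into an algorithm with $O(q^2)$ samples, losing at most $0.01$ in success probability. Now apply Theorem~\ref{thm:main-lower}.
\end{proof}

\subsection{Techniques}

\subsubsection{A variance bound that does not involve the dimension}

Our upper bounds reduce to estimating $\tr(\tau\rho^\beta)$ for a known state $\tau$. We replace $x^\beta$ by a truncated Chebyshev series and measure its unbiased quantum U-statistic \cite{GB10}. Polynomial estimators of this kind give the optimal logarithmic savings for spectrum estimation \cite{BST26} and trace distance estimation \cite{CGW26}. Here the saving must hold in arbitrary dimension, with no bound on the rank of $\rho$.

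We write the variance as a Gaussian integral and expand it using the resolvent of $\rho$ on an ellipse. On the ellipse with parameter $h$, the matrix $\sqrt{\rho}(\zeta-\rho)^{-1}$ has operator norm $O(1/h)$ and Hilbert--Schmidt norm $O(1/h^2)$. These two bounds control all eigenvalues at once, so no preliminary tomography is needed.

\subsubsection{Intuition for the lower bound}

For the Holevo fidelity alone, the exponent $4$ can be anticipated from earlier work. A random $\ket{\psi}\in\C^d$ satisfies $\E\bra{\psi}\sqrt{\rho}\ket{\psi}=\F(\rho,I/d)/\sqrt{d}$. Estimating $\F(\rho,I/d)$ to constant error takes $\widetilde{\Omega}(d^2)$ samples \cite{Wan26b,LJ26}, and one can take $d\approx1/\eps^2$. This reasoning uses the formula for $\FH$, whereas a general $\G$ has no formula and may be discontinuous.

We instead find two conditions under which the axioms alone control $\G$. If $\rho\succeq q\sigma$, then $\G(\rho,\sigma)\geq\sqrt{q}$. If $\G\neq\F$ and the support of $\sigma$ is close to the kernel of $\rho$, then $\G(\rho,\sigma)\leq\gamma\sqrt{\tr(\Pi\rho)}$ for a constant $\gamma<1$. The constant may be arbitrarily close to $1$. We therefore need one ensemble that dominates \textit{almost all} of its mean in the semidefinite order, and another whose rank is an arbitrarily small fraction of the dimension.

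We construct them by moment matching, a classical method (e.g., \cite{WY19}) brought to quantum spectra in \cite{FOW26,Wan26b,LJ26}. Our moments come from a weighted path with its far end either free or grounded. To compare the ensembles, we borrow from Lee and Jo \cite{LJ26} the idea that a tilted, doubly correlated Wishart matrix produces a Schur measure \cite{Oko01}. With a Poisson number of samples, the comparison has a closed form that tolerates rounding errors in the moments. Compressing to a smaller subspace then gives the semidefinite domination.

\subsection{Discussion}

Among fidelity measures, the Uhlmann fidelity is characterized by its sample complexity. Several questions remain open.

\begin{itemize}
\item When $C_{\G}r\leq d\leq r/\eps^2$, our bounds for the Holevo fidelity can differ by a factor of $\log^2d$. Does the lower bound for every $\G\neq\F$ match the Holevo upper bound in this range too?
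\item Is there a similar gap for tolerant certification when both fidelity thresholds are close to $1$?
\item We bound only the number of samples. Can Theorem~\ref{thm:main-upper} be achieved in time polynomial in $r$, $1/\eps$, and $\log d$, given suitable access to $\sigma$?
\end{itemize}

\section{Preliminaries}

\paragraph{Notations.}
Logarithms are to base $2$. We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt, and operator norms, and $\psi$ for $\ket{\psi}\bra{\psi}$. The trace distance is $\frac12\|\rho-\sigma\|_1$. A scalar in a direct sum acts on one extra dimension. A \textit{Ginibre matrix} $Z$ has independent circular complex Gaussian entries with $\E|Z_{ab}|^2=1$. Implicit constants are universal unless a subscript or the text says otherwise.

\subsection{The Uhlmann fidelity}

\begin{fact}[\cite{Uhl76,FC95}]\label{fact:uhlmann}
Any states $\rho$ and $\sigma$ have purifications with $|\langle\phi|\psi\rangle|=\F(\rho,\sigma)$. There is also a measurement whose outcome distributions on $\rho$ and $\sigma$ have Bhattacharyya coefficient $\F(\rho,\sigma)$.
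\end{fact}

\subsection{Gaussian matrices and Schur polynomials}

\begin{fact}[{see \cite[Section 4.6]{Ver18} and \cite[Chapter 6]{AS17}}]\label{fact:singular}
There is a constant $C_0$ such that, for $p\geq q$, all singular values of a $p\times q$ Ginibre matrix lie within $C_0\sqrt{q}$ of $\sqrt{p}$ with probability at least $1-2e^{-q}$.
\end{fact}

For a partition $\lambda$ of $m$, let $s_\lambda$ be the Schur polynomial, and let $\dim\lambda$ be the dimension of the corresponding irreducible representation of $S_m$. We evaluate $s_\lambda$ on a matrix through its eigenvalues. Let $p_j(\alpha)=\sum_i\alpha_i^j$.

\begin{fact}[see \cite{Mac95,HSS92}]\label{fact:schur}
Let $A,B$ be positive semidefinite $N\times N$ matrices, let $U$ be a Haar unitary, and let $Z$ be an $N\times N$ Ginibre matrix. For partitions with at most $N$ rows, the following hold.
\begin{itemize}
\item[\textup{(i)}] $\E(UAU^\dagger)^{\otimes m}=\sum_{\lambda\vdash m}(\dim\lambda)s_\lambda(A)\,\omega_\lambda$, where $\omega_\lambda$ is the maximally mixed state on the $\lambda$-isotypic subspace.
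\item[\textup{(ii)}] $\E s_\lambda(AZBZ^\dagger)=\frac{m!}{\dim\lambda}s_\lambda(A)s_\lambda(B)$ for $\lambda\vdash m$.
\item[\textup{(iii)}] For $\alpha,\alpha'\in[0,1)^N$, summing over partitions of all sizes,
\[
\sum_\lambda s_\lambda(\alpha)s_\lambda(\alpha')=\prod_{i,i'}(1-\alpha_i\alpha'_{i'})^{-1}=\exp\Big(\sum_{j\geq1}\frac{p_j(\alpha)p_j(\alpha')}{j}\Big).
\]
\end{itemize}
\end{fact}

\section{Upper Bounds}

All the upper bounds come from one estimator.

\begin{theorem}\label{thm:power}
Fix $\beta\in(0,1)$. Let $\tau$ be a known state and $\rho$ an unknown state on $\C^d$, where $d\geq2$, and let $0<\eta\leq1/2$. Then $O_\beta(\eta^{-2/\beta}/\log^4(1/\eta))$ samples of $\rho$ suffice to estimate $\tr(\tau\rho^\beta)$ with error $\eta$ and success probability $2/3$. For $\beta=1/2$, $O(d/(\eta^2\log^2d))$ samples also suffice.
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $d\geq2$ and $0<\eps\leq1/2$. Problem~\ref{prob:main} for $\FH$ can be solved with
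\[
O\left(\min\left\{\frac{r^2}{\eps^4\log^4(r/\eps)},\ \frac{dr}{\eps^2\log^2d}\right\}\right)
\]
samples. For every $z>1/2$, we have $\mathsf{S}_{\F_z}(1,\eps)=O_z(\eps^{-4\max\{1,z\}}/\log^4(1/\eps))$.
\end{corollary}

\begin{proof}
Put $\tau=\sqrt{\sigma}/\tr\sqrt{\sigma}$. Then $\FH(\rho,\sigma)=\tr(\sqrt{\sigma})\tr(\tau\sqrt{\rho})$ and $\tr\sqrt{\sigma}\leq\sqrt{r}$. Apply Theorem~\ref{thm:power} with $\beta=1/2$ and $\eta=\eps/\sqrt{r}$.

For the second claim, $\F_z(\rho,\psi)=\tr(\psi\rho^\beta)^z$ with $\beta=1/(2z)$. Estimate the trace, clip the estimate to $[0,1]$, and raise it to the power $z$. If $z\leq1$, then $|x^z-y^z|\leq|x-y|^z$, so $\eta=\eps^{1/z}$ suffices. If $z>1$, then $|x^z-y^z|\leq z|x-y|$, so $\eta=\eps/z$ suffices.
\end{proof}

\subsection{The estimator and its variance}

Let $g_l$ be the polynomial of degree $l$ defined by $g_l(1-\cos\varphi)=1-\cos(l\varphi)$. For real coefficients $c_1,\dots,c_K$, put
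\[
g=\sum_{l=1}^Kc_lg_l,\qquad f(A)=\tr(\tau g(A)).
\]
By polarization, there are unique operators $O_k$ on $(\C^d)^{\otimes k}$ that commute with permutations and satisfy $f(A)=\sum_{k=1}^K\tr(O_kA^{\otimes k})$ for all $A$. They are Hermitian because $f$ is real on Hermitian matrices.

\begin{algorithm}[H]
\caption{Unbiased estimation of $\tr(\tau g(\rho))$}\label{alg:poly}
\begin{algorithmic}[1]
\Require Samples of $\rho$, descriptions of $\tau$ and $g$, and a parameter $n>0$.
\Ensure An estimate $\widehat{f}$ of $f(\rho)$.
\State Draw $m$ from the Poisson distribution with mean $n$, and take $m$ samples of $\rho$.
\State Measure the observable $\sum_{k=1}^Kn^{-k}\sum_{(i_1,\dots,i_k)}O_k^{(i_1,\dots,i_k)}$, where the inner sum is over ordered tuples of distinct samples.
\State \textbf{Return} the outcome $\widehat{f}$.
\end{algorithmic}
\end{algorithm}

Let $f_j(H)$ be the part of $f(\rho+H)$ that is homogeneous of degree $j$ in $H$. The next lemma is a Poisson version of the variance formula for quantum U-statistics \cite{GB10}.

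\begin{lemma}\label{lem:identity}
Let $Z$ be a $d\times d$ Ginibre matrix. Algorithm~\ref{alg:poly} satisfies $\E\widehat{f}=f(\rho)$ and
\[
\Var\widehat{f}=\sum_{j\geq1}n^{-j}\E\big|f_j(Z\sqrt{\rho})\big|^2.
\]
\end{lemma}

\begin{proof}
The falling factorial $(m)_k$ has mean $n^k$, which gives $\E\widehat{f}=f(\rho)$. Define
\[
Q_j=\sum_{k}\binom{k}{j}\tr_{j+1,\dots,k}\left[O_k\big(I^{\otimes j}\otimes\rho^{\otimes(k-j)}\big)\right].
\]
This operator is Hermitian, commutes with permutations, and satisfies $f_j(H)=\tr(Q_jH^{\otimes j})$. There are $\binom{k}{j}\binom{k'}{j}j!\,(m)_{k+k'-j}$ pairs of tuples of lengths $k$ and $k'$ with exactly $j$ samples in common. Expanding the square of the observable therefore gives
\[
\E\widehat{f}^{\,2}=\sum_{j\geq0}\frac{j!}{n^j}\tr(\rho^{\otimes j}Q_j^2).
\]
The term $j=0$ is $f(\rho)^2$. Wick's formula gives $\E|\tr(WZ^{\otimes j})|^2=j!\|W\|_2^2$ whenever $W$ commutes with permutations. Taking $W=(\sqrt{\rho})^{\otimes j}Q_j$ finishes the proof.
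\end{proof}

\begin{lemma}\label{lem:chain}
For every $d\times d$ matrix $B$, all vectors $u,v\in\C^d$, and every $j\geq1$,
\[
\E\big|u^\dagger(ZB)^jv\big|^2\leq j\,\|u\|^2\|Bv\|^2\left(\|B\|_2^2+j\|B\|_\infty^2\right)^{j-1}.
\]
\end{lemma}

\begin{proof}
Give the holomorphic polynomials in $Z$ the inner product $\langle p,q\rangle=\E[\overline{p}q]$. The adjoint of multiplication by $Z_{ab}$ is the derivative $\partial_{ab}$. Let $y$ be a vector of homogeneous polynomials of degree $\ell$, and let $A$ be a fixed matrix with $d$ columns. Then
\begin{align*}
\E\|AZy\|^2&=\sum_{a,b,c,e}(A^\dagger A)_{ab}\langle Z_{ac}y_c,Z_{be}y_e\rangle\\
&=\|A\|_2^2\E\|y\|^2+\sum_{a,b,c,e}(A^\dagger A)_{ab}\langle\partial_{be}y_c,\partial_{ac}y_e\rangle.
\end{align*}
By Cauchy--Schwarz, the last sum is at most $\|A\|_\infty^2\sum_{b,c,e}\E|\partial_{be}y_c|^2$. By Euler's identity, this equals $\ell\|A\|_\infty^2\E\|y\|^2$. Hence
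\[
\E\|AZy\|^2\leq\left(\|A\|_2^2+\ell\|A\|_\infty^2\right)\E\|y\|^2.
\]
Starting from $y=Bv$, apply this $j-1$ times with $A=B$ and once with $A=u^\dagger$.
\end{proof}

\begin{lemma}\label{lem:variance}
Define
\[
\Lambda_1=\max_\varphi\Big|\sum_{l=1}^Klc_l\sin(l\varphi)\Big|,\qquad
\Lambda_2=\frac1K\sum_{l=1}^Kl^2|c_l|,\qquad
\Delta=\min\Big\{\frac{K}{n^{1/4}},K\sqrt{\frac dn}\Big\}+\frac{K^2}{n}.
\]
There is a universal constant $C$ such that $\Var\widehat{f}\leq\frac{C}{n}\left(\Lambda_1^2+\Lambda_2^2e^{C\Delta}\right)$.
\end{lemma}

\begin{proof}
We bound $N_j(g)\coloneqq(\E|f_j(Z\sqrt{\rho})|^2)^{1/2}$. This quantity is a seminorm in $g$ and is convex in $\tau$, so we may assume $\tau=vv^\dagger$ for a unit vector $v$. We work in an eigenbasis of $\rho$, with eigenvalues $x_a$. Every $x\in[0,1]$ can be written as $1-\cos\varphi$ with $\varphi\in[0,\pi/2]$.

\textbf{The first-order term.}
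On this range, $\frac{d}{d\varphi}\sqrt{1-\cos\varphi}\geq\frac12$ and $|\frac{d}{d\varphi}g(1-\cos\varphi)|\leq\Lambda_1$. So $|g(x)-g(y)|\leq2\Lambda_1|\sqrt{x}-\sqrt{y}|$ on $[0,1]$, and the divided difference satisfies $|g[x,y]|\sqrt{y}\leq2\Lambda_1$. Since $f_1(H)=\sum_{a,b}\overline{v_a}v_b\,g[x_a,x_b]H_{ab}$, we get
\begin{equation}\label{eq:first}
N_1(g)^2=\sum_{a,b}|v_a|^2|v_b|^2g[x_a,x_b]^2x_b\leq4\Lambda_1^2.
\end{equation}

\textbf{A single frequency.}
Clearly $N_j(g_l)=0$ for $j>l$. For $2\leq j\leq l$, set $h=j/l\leq1$. As $\theta$ runs over $[0,2\pi]$, the point
\[
\zeta=1-\cos\vartheta,\qquad\vartheta=\theta+\mathrm{i}h,
\]
traces an ellipse around $[0,2]$. Put $R=(\zeta-\rho)^{-1}$ and $B=\sqrt{\rho}R$. For the polynomial $g_l$, Cauchy's formula and the resolvent expansion give
\begin{equation}\label{eq:contour}
f_j(Z\sqrt{\rho})=\frac{1}{2\pi\mathrm{i}}\oint g_l(\zeta)\,(R^\dagger v)^\dagger(ZB)^jv\,d\zeta.
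\end{equation}
On the ellipse, $|g_l(\zeta)|\leq2e^{j}$ and $|d\zeta|=|\sin\vartheta|\,d\theta$.

For $x=1-\cos\varphi\in[0,1]$, write $t_\pm=\cot\frac{\vartheta\pm\varphi}{2}$. Then
\[
\zeta-x=2\sin\frac{\vartheta+\varphi}{2}\sin\frac{\vartheta-\varphi}{2},\qquad
\frac{\sin\vartheta}{\zeta-x}=\frac{t_-+t_+}{2},\qquad
\frac{\sin\varphi}{\zeta-x}=\frac{t_--t_+}{2}.
\]
The identity $|\sin(a+\mathrm{i}h/2)|^2=\sin^2a+\sinh^2(h/2)$ for real $a$ yields
\[
|\zeta-x|\geq h^2/2,\qquad|t_\pm|=O(1/h),\qquad\int_0^{2\pi}|t_\pm|^2d\theta=O(1/h).
\]
Since $\sqrt{x}\leq\sin\varphi$ and $\tr\rho=1$, it follows that
\begin{gather*}
\|B\|_\infty^2=O(h^{-2}),\qquad\|B\|_2^2=O(\min\{h^{-4},dh^{-2}\}),\\
\int_0^{2\pi}\|Bv\|^2d\theta=O(1/h),\qquad\int_0^{2\pi}\|R^\dagger v\|^2|\sin\vartheta|^2d\theta=O(1/h).
\end{gather*}
Apply Minkowski's inequality to \eqref{eq:contour}, then Lemma~\ref{lem:chain}, and then Cauchy--Schwarz in $\theta$. As $1/h\leq l$, we obtain a universal $C_1$ with
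\[
N_j(g_l)\leq C_1^j\,l\,b(l,j)^{(j-1)/2},\qquad
b(l,j)\coloneqq\min\Big\{\frac{l^4}{j^4},\frac{dl^2}{j^2}\Big\}+\frac{l^2}{j}.
\]

\textbf{Summation.}
For $l\leq K$, we have $b(l,j)\leq(l/K)^2b(K,j)$. So for $j\geq2$, the triangle inequality gives $N_j(g)\leq C_1^j\Lambda_2\,b(K,j)^{(j-1)/2}$. Together with Lemma~\ref{lem:identity} and \eqref{eq:first}, this gives
\[
\Var\widehat{f}\leq\frac{4\Lambda_1^2}{n}+\frac{C_1^2\Lambda_2^2}{n}\sum_{i\geq1}\left(\frac{C_1^2\,b(K,i+1)}{n}\right)^i.
\]
Separate the two summands of $b$ using $(x+y)^i\leq(2x)^i+(2y)^i$. Then use $\sum_{i\geq1}(y/i)^{pi}\leq(\sum_{i\geq 0}y^i/i!)^p=e^{py}$ with $p=4,2,1$. The series is at most $2e^{O(\Delta)}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

Constants in this proof may depend on $\beta$. The classical Fourier series of $(1-\cos\varphi)^\beta$ gives $x^\beta=\sum_{l\geq1}c_lg_l(x)$ on $[0,2]$, where
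\[
c_l=\frac{2^{1-\beta}\Gamma(2\beta+1)\sin(\pi\beta)}{\pi}\cdot\frac{\Gamma(l-\beta)}{\Gamma(l+1+\beta)}=O(l^{-1-2\beta}).
\]
Truncate the series at $K\geq2$. The bias is $O(K^{-2\beta})$, and $\Lambda_2=O(K^{1-2\beta})$.

We also have $\Lambda_1=O(1+K^{1-2\beta})$. For $\beta\neq1/2$, this follows from the triangle inequality. For $\beta=1/2$, it holds because $lc_l=\frac{\sqrt2}{\pi l}+O(l^{-3})$ and the partial sums of $\sum_l\sin(l\varphi)/l$ are uniformly bounded. Lemma~\ref{lem:variance} now gives
\[
\Var\widehat{f}=O\left(\frac{1+K^{2-4\beta}e^{C\Delta}}{n}\right).
\]
Let $C'$ be a sufficiently large constant. We use one of two values of $n$.
\begin{itemize}
\item Take $n=C'K^4/\log^4K$. Then $e^{C\Delta}\leq2K$, so the variance is $O((K^{-4}+K^{-1-4\beta})\log^4K)/C'$. Since $\beta<1$, this is at most $K^{-4\beta}$.
\item If $\beta=1/2$, we may instead take $n=C'dK^2/\log^2d$. Then $e^{C\Delta}\leq2\sqrt{d}$, so the variance is $O(K^{-2}d^{-1/2}\log^2d)/C'\leq K^{-2}$.
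\end{itemize}
In both cases, Chebyshev's inequality shows that the total error is $O(K^{-2\beta})$ with probability at least $0.9$. A suitable $K=\Theta(\eta^{-1/(2\beta)})$ makes it at most $\eta$. Finally, abort the algorithm if $m>10n$. By Markov's inequality this happens with probability at most $0.1$, so $10n$ samples suffice. \qed

\section{Lower Bounds}

We prove the lower bound for a decision problem.

\begin{theorem}\label{thm:gap}
For every fidelity measure $\G\neq\F$, there are $\kappa\in(0,1)$ and $C_{\G}\geq2$ with the following property. Let $\sigma$ be maximally mixed on an $r$-dimensional subspace of $\C^d$. Let $t>0$, and suppose that
\[
M\coloneqq\min\{d,r/t^2\}\geq C_{\G}r.
\]
Then distinguishing $\G(\rho,\sigma)\geq t$ from $\G(\rho,\sigma)\leq\kappa t$ with success probability $2/3$ requires $\Omega_{\G}(rM/(t^2\log^4M))$ samples of $\rho$.
\end{theorem}

\begin{corollary}\label{cor:lower}
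Let $\G\neq\F$ be a fidelity measure. There is $\eps_{\G}>0$ such that, for $0<\eps\leq\eps_{\G}$ and $\sigma$ as above, Problem~\ref{prob:main} requires
\begin{itemize}
\item $\Omega_{\G}(r^2/(\eps^4\log^4(r/\eps)))$ samples if $d\geq r/\eps^2$, and
\item $\Omega_{\G}(dr/(\eps^2\log^4d))$ samples if $C_{\G}r\leq d\leq r/\eps^2$.
\end{itemize}
\end{corollary}

\begin{proof}
An estimate with error $\eps$ solves the decision problem for $t=3\eps/(1-\kappa)$. With this choice, $M=\Theta_{\G}(\min\{d,r/\eps^2\})$, and $M\geq C_{\G}r$ once $\eps$ is small enough.
\end{proof}

\subsection{What the axioms force}

The first step of the next proof is the standard argument for the extremality of $\F$ (cf.\ \cite{Mat10,GT20}).

\begin{lemma}\label{lem:axioms}
For every fidelity measure $\G\neq\F$, there are $w,\gamma\in(0,1)$ with the following property. Let $J\colon\C^r\to\C^d$ be an isometry, and let $\sigma$ be a state supported on its range. Let $\rho$ be a state on $\C^d$ with support projector $P$.
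\begin{itemize}
\item[\textup{(a)}] If $\rho\succeq q\sigma$ with $q\geq0$, then $\G(\rho,\sigma)\geq\sqrt{q}$.
\item[\textup{(b)}] If $\|PJ\|_\infty^2\leq w$, then $\G(\rho,\sigma)\leq\gamma\sqrt{\tr(J^\dagger\rho J)}$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{The constants.}
Applying (A1) and (A2) to the measurement in Fact~\ref{fact:uhlmann} gives $\G\leq\F$. So some pair satisfies $\G(\rho_*,\sigma_*)<\F(\rho_*,\sigma_*)$. Let $\phi,\psi$ be its purifications from Fact~\ref{fact:uhlmann}, and put $w=|\langle\phi|\psi\rangle|^2$. By (A1) for the partial trace,
\[
\G(\phi,\psi)\leq\G(\rho_*,\sigma_*)<\sqrt{w}.
\]
Axiom (A2) rules out $w\in\{0,1\}$. Choose $\gamma\in(0,1)$ with $\G(\phi,\psi)\leq\gamma\sqrt{w}$, and let $\ket{\chi}=\sqrt{1-w}\ket{0}+\sqrt{w}\ket{1}$. An isometry maps $(\ket{1}\bra{1},\chi)$ to $(\phi,\psi)$, so
\begin{equation}\label{eq:deficit}
\G(\ket{1}\bra{1},\chi)\leq\gamma\sqrt{w}.
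\end{equation}

\textbf{Part (a).}
Write $\rho=q\sigma+(1-q)\rho'$ for a state $\rho'$. Consider the channel that measures a qubit and prepares $\sigma$ or $\rho'$ according to the outcome. It maps $(\diag(q,1-q),\diag(1,0))$ to $(\rho,\sigma)$, so the claim follows from (A1) and (A2).

\textbf{Part (b).}
The matrix $S=J^\dagger(I-P)J$ satisfies $S\succeq(1-w)I$. Define $V_0\colon\C^r\to\C^d\oplus\C^r$ by
\[
V_0=\begin{pmatrix}\sqrt{1-w}\,(I-P)JS^{-1}\\[2pt] \sqrt{I-(1-w)S^{-1}}\end{pmatrix}.
\]
Embed $\rho$, $\sigma$, and $J$ in this larger space, which cannot decrease $\G$. Direct calculation gives $V_0^\dagger V_0=I$, $\rho V_0=0$, and $J^\dagger V_0=\sqrt{1-w}\,I$. Hence $V_1=(J-\sqrt{1-w}\,V_0)/\sqrt{w}$ is an isometry with $V_0^\dagger V_1=0$. It follows that $V=\bra{0}\otimes V_0+\bra{1}\otimes V_1$ is an isometry on $\C^2\otimes\C^r$, and $J=V(\ket{\chi}\otimes I)$. Consider the channel
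\[
\mathcal{E}(X)=\tr_{\C^r}(V^\dagger XV)\oplus\tr\big((I-VV^\dagger)X\big).
\]
It maps $\sigma$ to $\chi\oplus0$. Since $\rho V_0=0$, it maps $\rho$ to $p\ket{1}\bra{1}\oplus(1-p)$, where $p=\tr(V_1^\dagger\rho V_1)=\tr(J^\dagger\rho J)/w$. Now (A1), (A3), and \eqref{eq:deficit} give $\G(\rho,\sigma)\leq\sqrt{p}\cdot\gamma\sqrt{w}$, which is the claim.
\end{proof}

\subsection{Two ensembles that are hard to distinguish}

\begin{lemma}\label{lem:moments}
Let $K\geq2$ be an integer, $\delta\in(0,1)$, and $L=6K^2/\delta^2$. There are probability measures $\mu_0,\mu_1$ on $[0,L]$ with mean $1$ and the same first $K$ moments, such that $\mu_0(\{0\})\geq1-\delta$ and $\mu_1$ is supported on $[1-\delta,L]$.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}$, let $H_b$ be the real symmetric matrix, indexed by $0,\dots,K$, with quadratic form
\[
y^{\mathsf T}H_by=\Big(y_0-\sqrt{K/\delta}\,y_1\Big)^2+\frac{K^2}{\delta^2}\Big(\sum_{i=1}^{K-1}(y_{i+1}-y_i)^2+b\,y_K^2\Big).
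\]
Its eigenvalues lie in $[0,1+K/\delta+4K^2/\delta^2]\subseteq[0,L]$. Let $\mu_b$ be its spectral measure at coordinate $0$, so the $j$-th moment of $\mu_b$ is $(H_b^j)_{00}$. The mean is $1$. The two matrices are tridiagonal and differ only in the entry $(K,K)$, so the first $K$ moments agree.

The vector $(1,\sqrt{\delta/K},\dots,\sqrt{\delta/K})$ lies in the kernel of $H_0$ and has squared norm $1+\delta$. Thus $\mu_0(\{0\})\geq1/(1+\delta)\geq1-\delta$.

For $b=1$, let $E$ be the second term of the quadratic form. Telescoping from $y_K$ and applying Cauchy--Schwarz gives $y_i^2\leq\delta^2E/K$ for $1\leq i\leq K$. Consequently,
\[
y_0^2\leq\Big(\big|y_0-\sqrt{K/\delta}\,y_1\big|+\sqrt{\delta E}\Big)^2\leq(1+\delta)\,y^{\mathsf T}H_1y.
\]
Summing gives $\|y\|^2\leq(1+\delta+\delta^2)\,y^{\mathsf T}H_1y$, and so $H_1\succeq(1-\delta)I$.
\end{proof}

For $A\succeq0$, define the state
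\[
\mathcal{P}(A)=\bigoplus_{m\geq0}\frac{e^{-\tr A}}{m!}A^{\otimes m}.
\]
It consists of a Poisson number of copies of $A/\tr A$, with mean $\tr A$. For $\alpha\in[0,1)^N$, let $X_\alpha$ be the $N\times N$ matrix with independent centered circular complex Gaussian entries, where entry $(i,i')$ has variance $\alpha_i\alpha_{i'}/(1-\alpha_i\alpha_{i'})$. With $U$ an independent Haar unitary, put
\[
\Xi_\alpha=\E\,\mathcal{P}(UX_\alpha X_\alpha^\dagger U^\dagger).
\]
The following is a Poisson version of the Schur measure calculation in \cite{LJ26}.

\begin{lemma}\label{lem:schur}
For $\alpha,\alpha'\in[0,1)^N$,
\[
\frac12\|\Xi_\alpha-\Xi_{\alpha'}\|_1\leq\Big(\sum_{j\geq1}\frac{(p_j(\alpha)-p_j(\alpha'))^2}{j}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:schur}(i), $\Xi_\alpha=\sum_\lambda\pi_\alpha(\lambda)\omega_\lambda$, where for $\lambda\vdash m$,
\[
\pi_\alpha(\lambda)=\frac{\dim\lambda}{m!}\E\left[e^{-\|X_\alpha\|_2^2}s_\lambda(X_\alpha X_\alpha^\dagger)\right].
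\]
Multiplying the complex Gaussian law of variance $u/(1-u)$ by $e^{-|x|^2}$ gives $1-u$ times the law of variance $u$. So with $A=\diag(\alpha)$, Fact~\ref{fact:schur}(ii) gives
\[
\pi_\alpha(\lambda)=\prod_{i,i'}(1-\alpha_i\alpha_{i'})\cdot\frac{\dim\lambda}{m!}\E s_\lambda(AZAZ^\dagger)=\prod_{i,i'}(1-\alpha_i\alpha_{i'})\cdot s_\lambda(\alpha)^2.
\]
Let $\Sigma$ be the sum in the statement. Schur polynomials are nonnegative at nonnegative arguments, so Fact~\ref{fact:schur}(iii) gives $\sum_\lambda\sqrt{\pi_\alpha(\lambda)\pi_{\alpha'}(\lambda)}=e^{-\Sigma/2}$. The total variation distance between $\pi_\alpha$ and $\pi_{\alpha'}$ is therefore at most $\sqrt{1-e^{-\Sigma}}\leq\sqrt{\Sigma}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

\textbf{Parameters.}
Take $w,\gamma$ from Lemma~\ref{lem:axioms}, and set $\kappa=\gamma^{1/4}$. We first fix $\delta\in(0,1/4]$ small enough in terms of $w$ and $\gamma$. We then fix $C_{\G}$ large enough in terms of $\delta$ and $\gamma$. All constants in $O(\cdot)$ below are universal. Put
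\[
N=\left\lfloor\frac{\delta^2\sqrt{\gamma}\,M}{2}\right\rfloor,\qquad D=\lceil\sqrt{\delta}N\rceil,\qquad k=\lceil\delta N\rceil,\qquad K=\lceil\log N\rceil,\qquad L=\frac{6K^2}{\delta^2},
\]
and
\[
v=\frac{\delta^2}{L^2},\qquad q=\frac{t^2}{\sqrt{\gamma}},\qquad T=\frac{rvN}{q}.
\]
Since $M\geq C_{\G}r$, we may assume that $N$ is as large as needed and that $r\leq k\leq D\leq N/2$. Also $D+1\leq d$. From $M\leq r/t^2$ we get $2Dq\leq\delta^2r$. Hence
\begin{equation}\label{eq:T}
2vND\leq\delta^2T,\qquad T=\Theta_{\G}\left(\frac{rM}{t^2\log^4M}\right).
\end{equation}
In particular, we may assume $T\geq1/\delta$.

\textbf{The hard instances.}
Take $\mu_0,\mu_1$ from Lemma~\ref{lem:moments}. For $1\leq i\leq N$, let $a^b_i$ be the least $x$ with $\mu_b([0,x])\geq i/N$. Then $a^0$ has at most $k$ nonzero entries, and every entry of $a^1$ is at least $1-\delta$. Comparing a monotone Riemann sum with its integral gives, for every $j\geq1$,
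\begin{equation}\label{eq:round}
0\leq p_j(a^b)-N\int x^j\,d\mu_b(x)\leq L^j.
\end{equation}
Set $\alpha^b=\sqrt{v}\,a^b\in[0,\delta]^N$. Let $Y_b$ consist of the first $D$ rows of $UX_{\alpha^b}$, and define
\[
A_b=Y_bY_b^\dagger,\qquad\rho_b=\frac{A_b\oplus T}{\tr A_b+T}.
\]
Pad $\rho_b$ with zeros to get a state on $\C^d$. Choose the basis so that $\sigma=JJ^\dagger/r$, where $J$ is the inclusion of the first $r$ coordinates.

By \eqref{eq:round}, $p_1(a^b)\leq N+L\leq(1+\delta)N$. So $\E\|X_{\alpha^b}\|_2^2\leq v(1+\delta)^2N^2/(1-\delta^2)$, and averaging over $U$ gives
\begin{equation}\label{eq:mean}
\E A_b\preceq(1+O(\delta))\,vNI_D\preceq2vNI_D.
\end{equation}

\textbf{The fidelity is large for $b=1$.}
Every entry of $X_{\alpha^1}$ has variance at least $v'=(1-\delta)^2v$. We can therefore write $X_{\alpha^1}=\sqrt{v'}Z+X'$, with $Z$ Ginibre and independent of $X'$. By unitary invariance, $Y_1=\sqrt{v'}Z'+Y'$, where $Z'$ is a $D\times N$ Ginibre matrix independent of $Y'$.

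Choose an $N\times(N-D)$ isometry $W$, depending only on $Y'$, with $Y'W=0$. Then $Z'W$ is Ginibre. By Fact~\ref{fact:singular}, with probability at least $1-\delta$,
\[
A_1\succeq Y_1WW^\dagger Y_1^\dagger=v'(Z'W)(Z'W)^\dagger\succeq v'\big(\sqrt{N-D}-C_0\sqrt{D}\big)^2I_D\succeq\big(1-O(\delta^{1/4})\big)vNI_D.
\]
By \eqref{eq:T}, \eqref{eq:mean}, and Markov's inequality, $\tr A_1\leq\delta T$ with probability at least $1-\delta$. When both events hold,
\[
\rho_1\succeq\big(1-O(\delta^{1/4})\big)\frac{vN}{T}JJ^\dagger=\big(1-O(\delta^{1/4})\big)q\sigma\succeq\sqrt{\gamma}\,q\sigma=t^2\sigma.
\]
Lemma~\ref{lem:axioms}(a) now gives
\begin{equation}\label{eq:yes}
\Pr[\G(\rho_1,\sigma)\geq t]\geq1-2\delta.
\end{equation}

\textbf{The fidelity is small for $b=0$.}
The matrix $A_0$ has rank at most $k$, and its law is invariant under unitary conjugation on $\C^D$. Its range can thus be enlarged to a uniformly random $k$-dimensional subspace. We represent that subspace as the range of a $D\times k$ Ginibre matrix $Z$. Since $r\leq k$, the matrix $J^\dagger Z$ is part of the top $k\times k$ block of $Z$. By Fact~\ref{fact:singular}, with probability at least $1-\delta$, the support projector $P$ of $\rho_0$ satisfies
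\[
\|PJ\|_\infty\leq\|J^\dagger Z(Z^\dagger Z)^{-1/2}\|_\infty\leq\frac{(1+C_0)\sqrt{k}}{\sqrt{D}-C_0\sqrt{k}}=O(\delta^{1/4})\leq\sqrt{w}.
\]
Next, \eqref{eq:mean} gives $\E\tr(J^\dagger\rho_0J)\leq(1+O(\delta))q$. By Markov's inequality, this trace exceeds $q/\gamma$ with probability at most $\gamma+O(\delta)$. Outside these two bad events, Lemma~\ref{lem:axioms}(b) gives $\G(\rho_0,\sigma)\leq\gamma\sqrt{q/\gamma}=\kappa t$. Hence
\begin{equation}\label{eq:no}
\Pr[\G(\rho_0,\sigma)\leq\kappa t]\geq1-\gamma-O(\delta).
\end{equation}

\textbf{Indistinguishability.}
For $j\leq K$, moment matching and \eqref{eq:round} give $|p_j(\alpha^0)-p_j(\alpha^1)|\leq\delta^j$. For $j>K$, the difference is at most $N\delta^j\leq(2\delta)^j$. By Lemma~\ref{lem:schur}, the trace distance between $\Xi_{\alpha^0}$ and $\Xi_{\alpha^1}$ is at most $3\delta$.

Fix an integer $n\leq T/2$. Apply the following channel, which does not depend on $b$, to $\mathcal{P}(UX_{\alpha^b}X_{\alpha^b}^\dagger U^\dagger)$.
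\begin{enumerate}
\item On each copy, measure the projector onto the first $D$ coordinates, and discard the copies that fail. By Poisson thinning, the result is $\mathcal{P}(A_b)$.
\item Insert a Poisson number of copies of the extra basis state, with mean $T$, at uniformly random positions. The result is $\mathcal{P}(A_b\oplus T)$.
\item Output the first $n$ copies, or a fixed state if there are fewer than $n$.
\end{enumerate}
The output is $\rho_b^{\otimes n}$ unless there are too few copies. By Chebyshev's inequality, that has probability at most $4/T\leq4\delta$. Therefore
\begin{equation}\label{eq:close}
\frac12\left\|\E\rho_0^{\otimes n}-\E\rho_1^{\otimes n}\right\|_1\leq11\delta.
\end{equation}

\textbf{Conclusion.}
Suppose that a tester uses $n_0$ samples. A majority vote reduces its error to $\delta$ using $n=O(n_0\log(1/\delta))$ samples. By \eqref{eq:yes}, the new tester reports a large fidelity for $\rho_1$ with probability at least $1-3\delta$. By \eqref{eq:no}, it does so for $\rho_0$ with probability at most $\gamma+O(\delta)$. If $n\leq T/2$, then \eqref{eq:close} forces $1-\gamma=O(\delta)$, which is false for small enough $\delta$. Thus $n>T/2$, and \eqref{eq:T} gives the theorem. \qed

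\subsection{Proof of Theorem \ref{thm:exponents}}

The upper bound for $\F_z$ is in Corollary~\ref{cor:upper}. Pure states satisfy $\F_z(\phi,\psi)=|\langle\phi|\psi\rangle|^{2z}$, so $\F_z\neq\F$ for $z>1/2$. For $1/2<z\leq1$, the matching lower bound is therefore Corollary~\ref{cor:lower}.

Let $z>1$. Given $\rho$ and a pure reference $\psi$, put $\rho'=\frac12\rho\oplus\frac12$ and $\ket{\psi'}=(\ket{\psi}\oplus1)/\sqrt2$. One sample of $\rho$ suffices to prepare one sample of $\rho'$, and
\[
\F_z(\rho',\psi')=2^{-z-1/2}\left(1+\F_z(\rho,\psi)^{1/z}\right)^z.
\]
In the two cases $\F_z(\rho,\psi)\geq t$ and $\F_z(\rho,\psi)\leq\kappa t$, the values of $\F_z(\rho',\psi')$ are separated by at least $2^{-z-1/2}(1-\kappa^{1/z})t^{1/z}$. Choose $t=\Theta_z(\eps^z)$ so that this gap is $3\eps$. Theorem~\ref{thm:gap}, with $r=1$ and $d\geq1/t^2$, then gives the lower bound $\Omega_z(\eps^{-4z}/\log^4(1/\eps))$.

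It remains to list the exponents. We have $\mathsf{e}(\F)=2$ by \cite{Wan26a}, and $\mathsf{e}(\G)\geq4$ for $\G\neq\F$ by Theorem~\ref{thm:main-lower}. The measures $\F_z$ with $z\geq1$ realize all of $[4,\infty)$. Finally, $\FM(\phi,\psi)$ equals $1$ if $\phi=\psi$ and $0$ for every other pure state $\phi$ \cite{CS20}. No finite number of samples distinguishes $\psi$ from all other pure states, so $\mathsf{e}(\FM)=\infty$. \qed

\subsection{Homogeneity cannot be dropped}

\begin{proposition}\label{prop:homogeneity}
There is a function $\G\neq\F$ that satisfies \textup{(A1)} and \textup{(A2)} and has $\mathsf{S}_{\G}(1,\eps)=O(1/\eps^2)$.
\end{proposition}

\begin{proof}
Write $\rho=\sum_ip_i\phi_i$ and $\sigma=\sum_jq_j\psi_j$ in complete eigenbases, and define
\[
\mathrm{Q}(\rho,\sigma)=\sum_{i,j}|\langle\phi_i|\psi_j\rangle|^2\sqrt{q_j(p_i+q_j/100)},\qquad\G=\min\{\F,\mathrm{Q}\}.
\]
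The function $-\mathrm{Q}$ is the Petz $f$-divergence of the operator convex function $-\sqrt{x+1/100}$, so it cannot increase under channels \cite{HMPB11}. Hence $\G$ satisfies (A1). On commuting states $\mathrm{Q}\geq\F$, which gives (A2). Pure states with $\F=1/2$ have $\mathrm{Q}=\frac14\sqrt{1.01}+\frac{3}{40}<\frac12$, so $\G\neq\F$.

For a pure reference, $\mathrm{Q}(\rho,\psi)=\tr(\psi\sqrt{\rho+I/100})$. The function $\sqrt{1.01-\cos\varphi}$ is real analytic, so $\sqrt{x+1/100}=\frac{1}{10}+\sum_lc_lg_l(x)$ with exponentially decaying coefficients. Run Algorithm~\ref{alg:poly} with $K=\Theta(\log(1/\eps))$ and $n=\Theta(1/\eps^2)$. Then $\Lambda_1$, $\Lambda_2$, and $\Delta$ are all $O(1)$, so Lemma~\ref{lem:variance} shows that $O(1/\eps^2)$ samples suffice for $\mathrm{Q}$. The same number suffices for $\F$ \cite{Wan26a}. Amplify both estimates to success probability $5/6$ and output the smaller one.
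\end{proof}

\end{document}
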